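# Simplifying the Analysis of Asynchronous Stochastic Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous Stochastic Dual Coordinate Ascent (A-SDCA) trains linear predictors with several processors, each of which may read outdated weights. The main theorem of Tran, Hosseini, Xiao, Finley and Bilenko (KDD 2015) states that its expected duality gap decreases linearly to a level determined by the delay and the sparsity of the data. In this paper, we give a short and complete proof. It rests on one observation: the exact step minus the delayed step is the exact step on the same coordinate at the next iterate, so the assumed bound on steps applies to it. The proof also lowers the limiting level, removing both the term quadratic in the delay and the dependence on the number of nonzero features per example.

## 1. INTRODUCTION

Linear models on large sparse datasets are often trained by Stochastic Dual Coordinate Ascent (SDCA), which converges linearly for smooth losses [9]. Tran et al. [11] proposed a shared-memory version, A-SDCA. Their Theorem 3 says that the sequential rate survives asynchrony until the duality gap reaches an explicit level.

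The published argument is a sketch. It starts from an asynchronous version of the sequential ascent inequality, with error terms both linear and quadratic in the delay. The proof of that inequality, which carries all the difficulty, is deferred to a longer report that we have not seen. We know of no other proof of the theorem.

This paper proves the theorem without reworking the sequential analysis. We compare each delayed step with the exact step from the current state. The two maximize scalar functions that differ by a linear term, so the lost progress is at most the slope of that term times the distance between the steps. The slope is nonzero only if a recently written example shares a feature with the current one. The distance is itself the length of a coordinate step, and is therefore bounded.

Our treatment of the delay needs no curvature, no second moments and no objective values at outdated iterates. The whole proof, including the sequential part, is in the Appendix. It takes only textbook facts about convex conjugates for granted.

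## 2. PRELIMINARIES

Let $x_1,\dots,x_n\in\mathbb R^d$ be examples, $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ convex losses, and $\lambda>0$. Write $\phi_i^*(u)=\sup_z\{uz-\phi_i(z)\}$ and $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. The primal and dual objectives are

$$P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2 .$$

The definition of $\phi_i^*$ gives $P(w)-D(\alpha)\ge\frac\lambda2\|w-w(\alpha)\|^2$. Hence $D^\star:=\sup D\le P(w)$ for all $w$.

We use the customary normalization

$$\|x_i\|\le1\ \text{ for all } i,\qquad P(0)\le1,\qquad D(0)\ge0. \tag{1}$$

It follows from the standing assumptions of [9] and is in force in [11]. The appendix there needs the norm bound to obtain $H^{t+1}\le0$, and records the other two bounds in its Lemma 5.

### 2.1 Smoothness Assumptions

A loss is $(1/\gamma)$-smooth if it has a $(1/\gamma)$-Lipschitz derivative. For a convex loss of this kind, $\phi_i^*$ is closed and $\gamma$-strongly convex, and $\phi_i(z)=\sup_u\{uz-\phi_i^*(u)\}$ (see [3]). We set

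$$\kappa=\frac1{\lambda\gamma},\qquad N=n+\kappa .$$

### 2.2 Measuring Sparsity

Two examples *overlap* if some feature is nonzero in both. As in [8, 11], let

$$\Omega=\max_i|\operatorname{supp}x_i|,\qquad \rho=\frac1n\max_j\big|\{i: x_i\text{ overlaps }x_j\}\big| .$$

Sparsity enters the proof only through the following consequence of (1):

$$\frac1n\sum_{i=1}^n|x_i^Tx_j|\le\rho\qquad\text{for every } j. \tag{2}$$

## 3. ANALYZING A-SDCA

In A-SDCA, each processor repeatedly draws an example, reads the shared state, computes a dual step and writes the result. Let $(\alpha^{(t)},w^{(t)})$ be the state after $t$ writes. The step on coordinate $i$ computed from this state is

$$\Delta\alpha_i^{(t)}=\arg\max_\delta\Big\{-\phi_i^*(-\alpha_i^{(t)}-\delta)-\frac{\lambda n}2\Big\|w^{(t)}+\frac{\delta x_i}{\lambda n}\Big\|^2\Big\}. \tag{3}$$

The maximizer exists and is unique because $\phi_i^*$ is closed and strongly convex. The write at time $t$ concerns an example $i_t$ and uses the state read at a time $k(t)\le t$. With $e_i$ the $i$-th unit vector,

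$$b_t=\Delta\alpha_{i_t}^{(k(t))},\qquad \alpha^{(t+1)}=\alpha^{(t)}+b_te_{i_t},\qquad w^{(t+1)}=w^{(t)}+\frac{b_t}{\lambda n}x_{i_t}. \tag{4}$$

This is the model with indivisible writes analyzed in [11, Section 3]. Starting from $\alpha^{(0)}=0$ and $w^{(0)}=0$, it maintains $w^{(t)}=w(\alpha^{(t)})$. We keep the assumptions of that analysis. For all $t\ge0$:

- **(A1)** The selected dual variable is unchanged between read and write: $\alpha_{i_t}^{(k(t))}=\alpha_{i_t}^{(t)}$.
- **(A2)** The lag is bounded: $t-k(t)\le\tau$.
- **(A3)** The steps are bounded: $|\Delta\alpha_i^{(t)}|\le M$ for all $i$.
- **(A4)** Given the first $t$ writes, $i_t$ is uniform on $\{1,\dots,n\}$.

The first three are explicit in [11], where (A2) and (A3) are equations (13) and (14). Assumption (A4) is the sampling convention of [8], implicit in the uniform average over examples in [11, Lemma 4]. It cannot simply be dropped: if the data are partitioned and only one processor ever writes, then $\tau=0$, yet some examples are never visited. We allow $k(t)$ to depend on $i_t$.

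The following theorem is proved in the Appendix. Part (b) is Theorem 3 of [11], with the same constants.

**Theorem 1.** *Let the losses be convex and $(1/\gamma)$-smooth, and let (1) hold. Consider iteration (4), started at zero, under (A1)–(A4).*

*(a) For every $C\ge K_0:=M^2\rho\tau/(\lambda n^2)$ and every $T\ge0$,*

$$\mathbb E\big[P(w^{(T)})-D(\alpha^{(T)})\big]\le CN^2+N(1-CN)\Big(1-\frac1N\Big)^T. \tag{5}$$

*(b) Put*

$$K=\frac{\Omega M^2\rho\tau}{n}\Big(2\Omega\rho\tau+\frac{1+3\lambda n\gamma}{\lambda n(1+\lambda n\gamma)}\Big),$$

*and let $\varepsilon_P>KN(2+N)$. Then $\mathbb E[P(w^{(T)})-D(\alpha^{(T)})]\le\varepsilon_P$ for all*

$$T\ge N\log\frac{N(1-KN)}{\varepsilon_P-KN(2+N)}. \tag{6}$$

*If $KN\ge1$, so that the logarithm is undefined, the conclusion holds for all $T\ge0$.*

With no delay, $K_0=0$ and (5) is the sequential bound of [9].

With delay, take $\lambda\sim1/\sqrt n$ and constant $\gamma$. The level in part (b) is then of order $(\Omega M\rho\tau)^2n+\Omega M^2\rho\tau\sqrt n$. Part (a) lowers it to $K_0N^2\sim M^2\rho\tau\sqrt n$.

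## 4. RELATED WORK

The sequential part of our proof is due to Shalev-Shwartz and Zhang [9]. Lemma 2 is their ascent inequality, which we reprove for completeness. They also introduced the device of using it twice, once to contract the dual error and once to bound the gap. The pointwise form of the second use appears in the exposition [2]. Tappenden, Richtárik and Gondzio [10] solve the same recursion with an additive error for inexact coordinate descent. Their steps must not worsen the objective, which delayed steps may do.

On the asynchronous side, counting overlaps through $\rho$ comes from Hogwild! [8], and treating outdated reads as perturbations is the viewpoint of Mania et al. [7]. Cheung, Cole and Tao [1] measure, as we do, the shortfall from sequential progress, and then amortize it against the progress of other updates. Liu and Wright [6] instead control the ratio of successive expected squared step lengths, as do Hsieh, Yu and Dhillon [4] for the closely related PASSCoDe algorithm. The analyses [1, 4, 6] give convergence to the optimum when the delay is small enough. The theorem of [11] is a different statement: it allows any delay and keeps the exact sequential rate, at the price of a limiting level.

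What we add is the identity (9) and the resulting short proof of Lemma 3. We have not seen this identity used in earlier analyses.

## 5. CONCLUSIONS AND FUTURE WORK

We have shown that a step of A-SDCA gains, in expectation, at most $M^2\rho\tau/(\lambda n^2)$ less than a sequential step from the same state. The theorem of [11] follows at once, with a smaller limiting level.

Like the original, the result concerns an idealized model. Uniformity in the order of writes can fail when computation time depends on the example [1, 5, 7]. The drift between $w$ and $w(\alpha)$ observed experimentally in [11] also lies outside (4). It would be useful to have an equally short argument covering these effects.

## 6. REFERENCES

[1] Y. K. Cheung, R. Cole, and Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254, 2018.

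[2] K. Fareed and A. Lodhi. Variance reduction note 8: The convergence of SDCA. arXiv:2612.09836, 2026.

[3] J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

[4] C.-J. Hsieh, H.-F. Yu, and I. S. Dhillon. PASSCoDe: Parallel asynchronous stochastic dual co-ordinate descent. In *ICML*, 2015.

[5] R. Leblond, F. Pedregosa, and S. Lacoste-Julien. ASAGA: Asynchronous parallel SAGA. arXiv:1606.04809, 2016.

[6] J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. arXiv:1403.3862, 2014.

[7] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970, 2015.

[8] F. Niu, B. Recht, C. Ré, and S. J. Wright. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In *NIPS*, 2011.

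[9] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

[10] R. Tappenden, P. Richtárik, and J. Gondzio. Inexact coordinate descent: Complexity and preconditioning. arXiv:1304.5530, 2013.

[11] K. Tran, S. Hosseini, L. Xiao, T. Finley, and M. Bilenko. Scaling up stochastic dual coordinate ascent. In *KDD*, 2015.

## 7. APPENDIX

We prove Theorem 1 from two lemmas. Let $\mathbb E_t$ denote expectation given the first $t$ writes, and put

$$G_t=P(w^{(t)})-D(\alpha^{(t)}),\qquad \varepsilon_t=D^\star-D(\alpha^{(t)}).$$

Then $0\le\varepsilon_t\le G_t$, and $\varepsilon_0\le1$ by (1).

Fix $t$ and abbreviate $\alpha=\alpha^{(t)}$, $w=w^{(t)}$. The gain from moving along coordinate $i$, scaled by $n$, is

$$f_i(\delta):=n\big[D(\alpha+\delta e_i)-D(\alpha)\big]=\underbrace{\phi_i^*(-\alpha_i)-\phi_i^*(-\alpha_i-\delta)-\delta x_i^Tw}_{g_i(\delta)}-\frac{\|x_i\|^2\delta^2}{2\lambda n}. \tag{7}$$

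Up to an additive constant this is the objective in (3). An undelayed step would therefore have expected gain

$$R_t=\frac1{n^2}\sum_{i=1}^n\max f_i .$$

**Lemma 2** (sequential progress [9]). *$G_t/N\le R_t\le\varepsilon_t$.*

*Proof.* The upper bound holds because $D\le D^\star$. For the lower bound, take $s=n/N\in(0,1)$, so that $\gamma(1-s)=s/(\lambda n)$. Since $g_i$ is $\gamma$-strongly concave, $g_i(0)=0$ and $\|x_i\|\le1$,

$$f_i(s\delta)\ge s\,g_i(\delta)+\frac{\gamma s(1-s)}2\delta^2-\frac{s^2\delta^2}{2\lambda n}=s\,g_i(\delta).$$

Taking the supremum over $\delta$ and using $\phi_i^{**}=\phi_i$ gives

$$\max f_i\ge s\big[\phi_i(x_i^Tw)+\phi_i^*(-\alpha_i)+\alpha_ix_i^Tw\big].$$

The bracket averages over $i$ to $G_t$, because $\frac1n\sum_i\alpha_ix_i^Tw=\lambda\|w\|^2$. Hence $R_t\ge sG_t/n=G_t/N$. ∎

**Lemma 3** (cost of delay). *$\mathbb E_t[D(\alpha^{(t+1)})-D(\alpha^{(t)})]\ge R_t-K_0$.*

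*Proof.* Let $i=i_t$ and $\eta=x_i^T(w^{(t)}-w^{(k(t))})$. The exact step $a=\Delta\alpha_i^{(t)}$ maximizes $f_i$. By (A1), the delayed step $b=b_t$ maximizes (7) with $w^{(k(t))}$ in place of $w$, that is, it maximizes $f_i(\delta)+\eta\delta$. Comparing the values of this function at $b$ and $a$,

$$f_i(b)\ge\max f_i+\eta\,(a-b). \tag{8}$$

The write moves $\alpha$ by $b$ along the line $\alpha+\mathbb Re_i$, on which $D$ is maximized at $\alpha+ae_i$. The exact step from the new point is therefore

$$\Delta\alpha_i^{(t+1)}=a-b, \tag{9}$$

and (A3) gives $|a-b|\le M$.

It remains to bound $\eta$. By (4), (A2) and (A3),

$$|\eta|\le\frac M{\lambda n}\sum_{j=\max(0,\,t-\tau)}^{t-1}|x_{i_t}^Tx_{i_j}|.$$

By (A4) and (2), each of the at most $\tau$ summands has conditional expectation at most $\rho$. Dividing (8) by $n$ and applying $\mathbb E_t$, we obtain

$$\mathbb E_t\big[D(\alpha^{(t+1)})-D(\alpha^{(t)})\big]\ge R_t-\frac Mn\cdot\frac{M\rho\tau}{\lambda n}=R_t-K_0.\qquad∎$$

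*Proof of Theorem 1.* Lemma 2 gives $R_t\ge G_t/N\ge\varepsilon_t/N$. So by Lemma 3, for $C\ge K_0$,

$$\mathbb E_t[\varepsilon_{t+1}]-CN\le\Big(1-\frac1N\Big)(\varepsilon_t-CN).$$

Iterating from $\varepsilon_0\le1$ yields $\mathbb E[\varepsilon_T]\le CN+(1-CN)(1-1/N)^T$. Lemma 2 also gives $G_T\le N\varepsilon_T$, which proves (a).

For (b), note that $K\ge\Omega K_0\ge K_0$, since $\Omega\ge1$ unless $\rho=0$. We may thus take $C=K$ in (5). If $KN\ge1$, the right side is at most $KN^2<\varepsilon_P$. Otherwise, (6) and $(1-1/N)^T\le e^{-T/N}$ bound it by

$$KN^2+\varepsilon_P-KN(2+N)\le\varepsilon_P.\qquad∎$$

*Remark.* The theorem remains true if (A3) is read as an almost sure bound on the written steps $b_t$ alone, with (A1) enforced as in [11] by never letting two processors work on one example at once. The only other step that the proof bounds is (9), which is determined by the first $t+1$ writes. Given those writes, $i_{t+1}=i_t$ with probability $1/n$. In that event the read follows the preceding write, so $k(t+1)=t+1$ and (9) equals $b_{t+1}$. Hence (9) is almost surely bounded by $M$ as well.
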